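# THE GROWTH OF THE AUGMENTED LAGRANGIAN PENALTY PARAMETER IN THE SQP METHOD NEAR A REGULAR SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the penalty parameter of the augmented Lagrangian merit function stays bounded once an algorithm takes full exact-Hessian SQP steps near a regular minimizer. We prove that, for generic equality constraints in any dimension and every objective satisfying the standard second order hypotheses, there are starting points arbitrarily close to the solution from which it does not. Along these runs every step is accepted and the convergence is q-quadratic, but descent at iteration $k$ requires a parameter of order $2^k$.

For analytic problems satisfying a generic condition on the order of convergence, we prove that the parameters $r_k$ satisfy $\sum 2^{-k}\log r_k<\infty$ from almost every nearby starting point. From the same points, the parameter is bounded if the exponent 2 of the penalty term is replaced by any $p\in(1,2)$. The base 2 in the series is optimal under these hypotheses. For one problem in two variables, $\log r_k$ is of order $2^{k/2}$ from almost every nearby starting point.

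**Key Words:** Augmented Lagrangian, Equality Constraints, Maratos Effect, Merit Function, Penalty Parameter, Sequential Quadratic Programming.

**AMS subject classification:** 65K05, 90C55.

## 1. Introduction

The SQP method for the problem

$$(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $1\le m\le n$, is Newton's method applied to the gradient of the Lagrangian $l(x,\lambda)=f(x)+\lambda^Th(x)$. Nonsmooth exact penalty functions may reject its steps arbitrarily close to a solution (Maratos [10]). A common remedy is the merit function

$$\Phi_r(x,\lambda)=l(x,\lambda)+r\|h(x)\|^2, \tag{1.1}$$

with $r$ increased whenever descent requires it. The multiplier in (1.1) has been treated in two ways.

The first makes $\lambda$ the least-squares multiplier at $x$. The change in $\lambda$ is then bounded by a multiple of the change in $x$, and Powell and Yuan [12] obtain a bounded penalty parameter under regularity assumptions. The price is that derivatives are needed at each trial point.

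The second treats $\lambda$ as an independent variable, updated from the quadratic subproblem, as in Schittkowski [14] and Gill, Murray, Saunders and Wright [7]. The global theory in [7] allows an unbounded parameter, and the local theory assumes that the multiplier step is at most a multiple of the primal step. The trust-region theory of Dennis, El-Alem and Maciel [5] bounds the parameter while the iterates remain away from stationarity. El Hallabi [6] uses the second treatment in a composite-step trust-region algorithm. He asserts both that the parameter is uniformly bounded, without a regularity assumption, and that the algorithm ultimately coincides with the SQP method.

These two assertions suggest a question about the SQP method itself. *How large a penalty parameter do full SQP steps need, along a single run converging to a regular solution?* The answer depends on the ratio of the multiplier error to the primal error, which quadratic convergence does not control. For $f=0$ and $h(x)=x+x^2$ on $\mathbb R$, one step gives

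$$x^+=\frac{x^2}{1+2x},\qquad \frac{\lambda^+}{x^+}=2\,\frac{1+x}{1+2x}\cdot\frac{\lambda}{x},$$

so the ratio asymptotically doubles. When $m<n$, a large multiplier error also enters the next tangential error, and one might expect this to restore the balance. We show that it need not. Under the standard local hypotheses, our results are the following.

1. For constraint Hessians outside a closed null set, and for every objective, there are runs starting arbitrarily close to the solution along which any rule enforcing descent needs $r_k\ge c\,2^k$ for large $k$ (Theorems 2.1 and 6.1). For each fixed $r$, the function (1.1) eventually increases at every step of these runs. In particular, the boundedness assertion of [6, Lemma 6.3] does not hold as stated.
2. For analytic data satisfying a condition implied by the same genericity, $\sum2^{-k}\log r_k<\infty$ from almost every nearby start. With the penalty term $r\|h\|^p$, $1<p<2$, the parameter is bounded and full steps are eventually accepted from almost every nearby start (Theorem 7.1).
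3. There is a polynomial problem with $n=2$, $m=1$ on which $\log r_k$ is of order $2^{k/2}$ from almost every nearby start. For each $\theta<2$ there is one on which $\log r_k\ge\theta^k$ for large $k$ from an open set of starts (Theorems 8.1 and 8.2).

The closest construction we know is that of Wu, Wang and Hu [15]. For stabilized SQP on one linearly constrained example, they find a run along which an imbalance between the two errors recurs and destroys primal superlinear convergence. Our first result concerns the ordinary method and holds for generic problems.

Section 2 establishes the algebraic fact behind the doubling. Sections 3 and 4 describe the algorithm and the hypotheses, and Section 5 estimates the predicted and actual reductions. Divergence is proved in Section 6 and the almost everywhere bounds in Section 7. Section 8 contains the examples, and Section 9 some closing remarks.

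## 2. Doubling pairs

This section identifies the directions along which the ratio of the errors doubles. Fix $A\in\mathbb R^{m\times n}$ of rank $m$, and let the columns of $Z$ be a basis of its kernel. Let $\mathcal Q$ be the space of $m$-tuples $(H_1,\dots,H_m)$ of symmetric $n\times n$ matrices. For such a tuple, put

$$q(x)=\tfrac12\big(x^TH_ix\big)_{i=1}^m,\qquad H(w)=\sum_i w_iH_i .$$

The Jacobian of $q$ satisfies $q'(x)x=2q(x)$ and $q'(x)^Tw=H(w)x$.

**DEFINITION 2.1.** *A pair $(v,w)\in\mathbb R^n\times\mathbb R^m$ is a doubling pair if*

$$q(v)=Av,\qquad H(w)v=2A^Tw,\qquad w^TAv\ne0,\qquad \det Z^TH(w)Z\neq0. \tag{2.1}$$

*The last condition is void when $m=n$.*

We first solve a homogeneous form of the two equations. For $m=n$, this amounts to the known fact that a real quadratic map has a nonzero fixed point or a nonzero root (Kaplan and Yorke [9]).

**LEMMA 2.1.** *For every tuple in $\mathcal Q$, there exist $\alpha\in\mathbb R$, $v\neq0$ and $w\ne0$ such that $M=2\alpha A-q'(v)$ satisfies*

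$$Mv=0,\qquad M^Tw=0. \tag{2.2}$$

*Proof.* Let $X=\mathbb{RP}^n\times\mathbb{RP}^{m-1}$, with points $([\alpha:v],[w])$. Let $\gamma_1,\gamma_2$ be the tautological line bundles of the two factors, and $a,b$ their first Stiefel–Whitney classes.

The vector $M^Tw$ is bilinear in $(\alpha,v)$ and $w$, so it defines a section of $(\gamma_1\otimes\gamma_2)^{\oplus n}$. The vector $Mv$ is an even function of the unit vector $(\alpha,v)$. Its orthogonal projection on $w^\perp$ therefore defines a section of $\gamma_2^\perp$, a bundle of rank $m-1$ with total class $(1+b)^{-1}$.

The top Stiefel–Whitney class of the direct sum is $(a+b)^nb^{m-1}=a^nb^{m-1}\neq0$. A bundle with nonzero top class has no nowhere vanishing section [11, §4]. Hence at some point $M^Tw=0$ and $Mv=cw$ for a scalar $c$. Then $c\|w\|^2=w^TMv=0$, which gives (2.2). Finally, $v=0$ would give $\alpha\neq0$ and $A^Tw=0$, contrary to the rank of $A$. □

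**THEOREM 2.1.** *For each $A$ of rank $m$, there is a closed semialgebraic set $\mathcal E_A\subset\mathcal Q$ of measure zero such that every tuple outside $\mathcal E_A$ has a doubling pair.*

*Proof.* Let $\mathcal I\subset X\times\mathcal Q$ be defined by (2.2). Let $\mathcal I_0$ be its closed subset on which

$$\alpha\cdot w^TAv\cdot\det Z^TH(w)Z=0 .$$

The fibre of $\mathcal I$ over a point of $X$ with $v=0$ is empty. If $v\ne0$, the linear map $(H_i)\mapsto q'(v)$ is onto $\mathbb R^{m\times n}$, and the matrices $M$ satisfying (2.2) form a subspace of codimension $n+m-1=\dim X$. The fibre is then an affine space of dimension $\dim\mathcal Q-\dim X$.

The points with $\alpha\, w^TAv=0$ form a subset of $X$ of smaller dimension. At any other point $v\notin\ker A$, so there is a symmetric matrix $S$ with $Sv=0$ and $Z^TSZ=I$. Replacing $H_i$ by $H_i+tw_iS$ preserves the fibre and adds $t\|w\|^2I$ to $Z^TH(w)Z$. Thus the determinant is not identically zero on the fibre.

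It follows that $\dim\mathcal I_0<\dim\mathcal Q$. The projection $\mathcal E_A$ of $\mathcal I_0$ on $\mathcal Q$ is semialgebraic, of dimension less than $\dim\mathcal Q$ [2, §2.8]. It is closed because $X$ is compact. Outside $\mathcal E_A$, the solution given by Lemma 2.1 can be scaled so that $\alpha=1$, and it then satisfies (2.1). □

**REMARK 2.1.** Let $m=1$ and $A=g^T$. If $H_1$ is nonsingular and $g^TH_1^{-1}g\neq0$, then $(2H_1^{-1}g,1)$ is a doubling pair. This covers every regular constraint with a definite Hessian, such as $\|x\|^2=1$.

## 3. The algorithm near a solution

Here we describe the local iteration, allowing an exponent $p\in(1,2]$ in the penalty term. Norms are Euclidean. We write $z=(x,\lambda)$, $h_k=h(x_k)$, $B_k=\nabla_x^2l(z_k)$ and $W_k=\nabla^2l(z_k)$.

**3.1. The step.** The *SQP sequence* from $z_0$ is defined by

$$z_{k+1}=\mathcal N(z_k)=z_k+d_k,\qquad W_kd_k=-\nabla l(z_k),\qquad d_k=(s_k,\mu_k).$$

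Since $\nabla h(x_k)^Ts_k=-h_k$, the predicted change of the Lagrangian is

$$\pi_k=\nabla l(z_k)^Td_k+\tfrac12d_k^TW_kd_k=-\tfrac12d_k^TW_kd_k=\mu_k^Th_k-\tfrac12s_k^TB_ks_k. \tag{3.1}$$

**3.2. Merit function and penalty parameter.** Let $\Phi_r(z)=l(z)+r\|h(x)\|^p$. Given $r_{-1}\ge\rho>0$, set

$$\widehat r_k=\rho+\frac{2\max(0,\pi_k)}{\|h_k\|^p},\qquad r_k=\max(r_{k-1},\widehat r_k), \tag{3.2}$$

with $\widehat r_k=\rho$ when $h_k=0$.

**3.3. Acceptance test.** Put

$$pred_k=\pi_k-r_k\|h_k\|^p,\qquad ared_k=\Phi_{r_k}(z_{k+1})-\Phi_{r_k}(z_k).$$

Step $k$ is *accepted* if $ared_k\le c_1\,pred_k$, where $c_1\in(0,1)$ is fixed.

**REMARK 3.1.** For $p=2$ these are the rules of [6, §3]. Suppose that algorithm uses exact Hessians, least-norm normal components and exact tangential components. Near a regular solution its trust region is inactive, because the radius is at least $\delta_{\min}$ after an accepted step. Its multiplier safeguard is also inactive if the tolerance is below the least singular value of $\nabla h(x_*)$. An SQP sequence that starts close enough, and whose steps are all accepted, is therefore a run of that algorithm.

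## 4. Hypotheses

Let $z_*=(x_*,\lambda_*)$ satisfy $\nabla l(z_*)=0$. The following standard hypotheses are in force throughout.

**H.1)** $f$ and $h$ have Lipschitz continuous second derivatives near $x_*$;

**H.2)** $A=\nabla h(x_*)^T$ has rank $m$;

**H.3)** $\nabla_x^2l(z_*)$ is positive definite on $\ker A$.

The remaining ones are assumed only where stated.

**H.4)** the matrices $H_i=\nabla^2h_i(x_*)$ have a doubling pair;

**H.5)** $f$ and $h$ are real analytic near $x_*$;

**H.6)** there is $c>0$ such that, for every small $\epsilon>0$, some SQP sequence satisfies $\|z_0-z_*\|\le\epsilon$ and $\liminf_k\|z_k-z_*\|^{2^{-k}}\ge c\epsilon$.

Hypothesis H.4 does not involve $f$, and it is generic by Theorem 2.1. Hypothesis H.6 says that the usual quadratic error estimate is attained by some runs. We will see that H.4 implies H.6.

We translate $z_*$ to the origin and replace $f$ by $f+\lambda_*^Th-f(x_*)$. This changes neither the steps nor the penalty parameters, and it gives $f(0)=0$ and $\nabla f(0)=0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

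The equation $z^+=\mathcal N(z)$ now reads

$$\nabla_x^2l(z)\,x^++\nabla h(x)\lambda^+=\nabla_x^2l(z)\,x-\nabla f(x)=H(\lambda)x+O(\|x\|^2), \tag{4.1a}$$

$$\nabla h(x)^Tx^+=\nabla h(x)^Tx-h(x)=q(x)+O(\|x\|^3). \tag{4.1b}$$

Since $\nabla^2l(0)$ is nonsingular, there are $C_0\ge1$ and $0<\epsilon_0\le1/(2C_0)$ such that

$$\|\mathcal N(z)\|\le C_0\|x\|\,\|z\|\qquad\text{for }\|z\|\le\epsilon_0. \tag{4.2}$$

All our sequences start in this ball, which we shrink when necessary. They converge q-quadratically, and

$$C_0\|z_k\|\le(C_0\|z_0\|)^{2^k}. \tag{4.3}$$

Under H.5, the map $\mathcal N$ is holomorphic near the origin and these estimates also hold for complex $z$.

## 5. Descent properties

In this section, the penalty parameter and the acceptance test are both controlled by the ratio

$$\chi_k=\|z_k\|/\|x_k\|\ge1,$$

which we take to be $+\infty$ when $x_k=0$.

**LEMMA 5.1.** *If $x_k\neq0$, then $pred_k<0$ and*

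$$\widehat r_k\le\rho+C\chi_k^2\|z_k\|^{2-p}, \tag{5.1}$$

$$\left|\frac{ared_k}{pred_k}-1\right|\le C\chi_k^2\left(\|z_k\|+r_k\|z_k\|^{2p-2}\right), \tag{5.2}$$

*with $C$ independent of $z_0$ and $k$.*

*Proof.* We omit the index $k$. By (4.2), $\frac12\|x\|\le\|s\|\le2\|x\|$ and $\|\mu\|\le2\|z\|\le4\chi\|s\|$. By H.3 and continuity, there are $c,\gamma>0$ such that

$$\tfrac12s^TBs+\gamma\|\nabla h(x)^Ts\|^2\ge2c\|s\|^2 .$$

Hence (3.1) gives

$$\pi\le4\chi\|s\|\|h\|+\gamma\|h\|^2-2c\|s\|^2\le C\chi^2\|h\|^2-c\|s\|^2. \tag{5.3}$$

Since $\|h\|\le C\|z\|$, this proves (5.1).

Next, $-pred\ge\rho\|h\|^p+|\pi|$. This follows from (3.2) if $h\ne0$, and from (5.3) if $h=0$. We may assume $\|h\|\le1$, so (5.3) yields

$$c\|s\|^2\le C\chi^2\|h\|^p+|\pi|\le C\chi^2(-pred). \tag{5.4}$$

Finally, $h(x+s)=O(\|s\|^2)$ and $\pi=\nabla_xl(z)^Ts+\frac12s^TBs$. Expanding $l(z+d)=l(x+s,\lambda)+\mu^Th(x+s)$, we obtain

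$$|ared-pred|\le C\left(\|s\|^3+\|\mu\|\|s\|^2+r\|s\|^{2p}\right).$$

Together with (5.4), this gives (5.2). □

**COROLLARY 5.1.** *(a) If $\chi_k$ is finite for all $k$ and $\log\chi_k=o(2^k)$, then all but finitely many steps are accepted. If also $p<2$, then $\widehat r_k\to\rho$.*

*(b) There are $\delta,\epsilon_1>0$ with the following property. If $\|z_0\|\le\epsilon\le\epsilon_1$ and $\chi_k\le\epsilon^{-\delta2^k}$ for all $k$, then every step is accepted. If also $p<2$, then $\widehat r_k\le2\rho$ for all $k$.*

*Proof.* (a) By (5.1), $\log r_k=o(2^k)$, while $\|z_k\|\le2^{-2^k}$ by (4.3). Both assertions follow from Lemma 5.1, since $p>1$.

(b) Let $\epsilon\le C_0^{-2}$ and $e_k=\epsilon^{2^{k-1}}$. Then $\|z_k\|\le e_k$, and $\chi_j^2\le e_k^{-4\delta}$ for $j\le k$. Hence $r_k\le Ce_k^{-4\delta}$. The right side of (5.2) is at most $C(e_k^{1-4\delta}+e_k^{2p-2-8\delta})$, and $\widehat r_k-\rho\le Ce_k^{2-p-4\delta}$. Choose $\delta$ so that the first two exponents are positive, and the third as well if $p<2$. Then choose $\epsilon_1$ small. □

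## 6. Divergence of the penalty parameter

We now construct SQP sequences that follow a doubling pair forever. Such sequences may be unstable, so we solve for all the iterates at once, in the manner of Lyapunov and Perron.

**PROPOSITION 6.1.** *Let $(v,w)$ be a doubling pair. There are $\tau\in(\frac12,1)$, $\beta\in(0,\frac12\|v\|]$ and $\kappa_*\geq2$ such that, for all $\kappa\ge\kappa_*$ and $0<t\le\kappa^{-2}$, some SQP sequence has the form*

$$x_k=t_k(v+\xi_k),\qquad\lambda_k=\kappa_kt_k(w+\eta_k),\qquad t_k=t^{2^k},\quad\kappa_k=2^k\kappa, \tag{6.1}$$

*with $\|(\xi_k,\eta_k)\|\le\beta\tau^k$ for all $k$.*

*Proof.* By induction, $t_k\kappa_k^2\le1$. Put $\zeta_k=(\xi_k,\eta_k)$ and suppose that $\|\zeta_k\|\le1$ for all $k$. The points (6.1) then satisfy $\|z_k\|\le C/\kappa$, so they lie in the ball of (4.2) if $\kappa_*$ is large.

Substitute (6.1) in (4.1). Divide (4.1a) by $\kappa_kt_k^2$ and (4.1b) by $t_k^2$. The equation $z_{k+1}=\mathcal N(z_k)$ becomes

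$$2A^T(w+\eta_{k+1})=H(w+\eta_k)(v+\xi_k)+O(1/\kappa_k),$$

$$A(v+\xi_{k+1})=q(v+\xi_k)+O(t_k).$$

The constant terms cancel by (2.1). The equation is thus equivalent to

$$E\zeta_{k+1}-F\zeta_k=g_k(\zeta_k,\zeta_{k+1}),\qquad E=\begin{pmatrix}0&2A^T\\A&0\end{pmatrix},\quad F=\begin{pmatrix}H(w)&q'(v)^T\\q'(v)&0\end{pmatrix}. \tag{6.2}$$

Here $g_k$ is continuous and, with $C_1$ independent of $k$, $\kappa$ and $t$,

$$\|g_k\|\le C_1\left(\|\zeta_k\|^2+2^{-k}/\kappa\right). \tag{6.3}$$

Dividing the last $m$ rows and the last $m$ columns of $\sigma E-F$ by $\sigma$, we find

$$\lim_{\sigma\to\infty}\sigma^{-2m}\det(\sigma E-F)=\det\begin{pmatrix}-H(w)&2A^T\\A&0\end{pmatrix}.$$

This is nonzero by H.2 and the last condition in (2.1). We can therefore choose $\tau\in(\frac12,1)$ so that $\sigma E-F$ is invertible on the circle $|\sigma|=\tau$. Its inverse has there a Laurent expansion $\sum_{j\in\mathbb Z}T_j\sigma^j$ with real coefficients. We have $\Gamma=\sum_j\|T_j\|\tau^j<\infty$, and $ET_{j-1}-FT_j$ equals $I$ for $j=0$ and $0$ otherwise.

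Consequently, if $\|g_k\|\le b\tau^k$ for $k\ge0$, and $g_k=0$ for $k<0$, then

$$\widetilde\zeta_k=\sum_{j\in\mathbb Z}T_jg_{k+j} \tag{6.4}$$

satisfies $\|\widetilde\zeta_k\|\le\Gamma b\tau^k$ and $E\widetilde\zeta_{k+1}-F\widetilde\zeta_k=g_k$.

Take $\beta=\min\{1,\frac12\|v\|,(2C_1\Gamma)^{-1}\}$ and $\kappa_*\ge\beta^{-2}$. The set $\mathcal K$ of sequences $(\zeta_k)_{k\ge0}$ with $\|\zeta_k\|\le\beta\tau^k$ is convex, and compact in the product topology. On $\mathcal K$, (6.3) gives $\|g_k\|\le2C_1\beta^2\tau^k$. Thus (6.4), with $g_k=g_k(\zeta_k,\zeta_{k+1})$, maps $\mathcal K$ into itself. The map is continuous because each series converges uniformly on $\mathcal K$. By the Schauder–Tychonoff theorem it has a fixed point, and a fixed point solves (6.2). □

**COROLLARY 6.1.** *H.4 implies H.6.*

*Proof.* For $\kappa=\kappa_*$, we have $\|z_0\|\le Ct$ and $\|z_k\|^{2^{-k}}\to t$. □

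**THEOREM 6.1.** *Assume H.1–H.4, and let $p=2$. For every sufficiently large $\kappa$, every neighborhood of $z_*$ contains a starting point whose SQP sequence has the following properties.*

*(a) Every step is accepted, and the convergence is q-quadratic.*

*(b) The parameters (3.2) satisfy $r_k\sim2^{k+1}\kappa$.*

*(c) The least $r$ with $\nabla\Phi_r(z_k)^Td_k\le0$ and the least $r$ with $\Phi_r(z_{k+1})\le\Phi_r(z_k)$ are both asymptotic to $2^k\kappa$.*

*(d) For every fixed $r$, the sequence $\Phi_r(z_k)$ is eventually strictly increasing.*

*Proof.* Conditions (2.1) are preserved when $w$ is multiplied by a nonzero scalar. We may thus assume $w^TAv=-\|Av\|^2$. Take the sequence (6.1), with $t$ small.

We have $\|z_0\|\le C\kappa t$ and $\chi_k\le C\kappa2^k$. For small $t$, Corollary 5.1(b) applies with $\epsilon=C\kappa t$, and (a) follows.

Next,

$$h_k=t_k(Av+o(1)),\qquad\mu_k=-\kappa_kt_k(w+o(1)),\qquad s_k=O(t_k),\qquad f(x_k)=O(t_k^2).$$

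Therefore

$$\pi_k\sim\kappa_k\|h_k\|^2,\qquad l(z_k)\sim-\kappa_k\|h_k\|^2,\qquad\|h_{k+1}\|=o(\|h_k\|).$$

The first relation gives (b). Moreover,

$$\nabla\Phi_r(z_k)^Td_k=2\left(\pi_k-r\|h_k\|^2\right),$$

$$\Phi_r(z_{k+1})-\Phi_r(z_k)=\big[(1+o(1))\kappa_k-(1+o(1))r\big]\|h_k\|^2,$$

where the $o(1)$ terms do not depend on $r$. These identities prove (c) and (d). □

**REMARK 6.1.** Parts (c) and (d) do not depend on the rule (3.2). By (d), when $r$ is fixed, these steps also fail any test that asks for a decrease over a fixed number of iterations. That is the principle of the watchdog remedy [4] for the usual Maratos effect.

## 7. Almost every starting point

In this section we bound $\chi_k$ for typical starting points. The tool is the Green function of a superattracting fixed point, which comes from complex dynamics (Hubbard and Papadopol [8]). We begin with a standard estimate.

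**LEMMA 7.1.** *There is an absolute constant $C$ such that every subharmonic function $\phi\le0$ on the unit disc satisfies $\int_0^{1/2}|\phi(t)|\,dt\le C|\phi(0)|$.*

*Proof.* We may assume that $\phi(0)$ is finite. By the Riesz representation [13, §4.5], $-\phi$ is the sum of a nonnegative harmonic function and an integral, against a positive measure, of the kernels $g_\zeta(t)=\log|(1-t\bar\zeta)/(t-\zeta)|$. It suffices to prove the estimate for each of these functions.

Harnack's inequality in the disc of radius $3/4$ covers the harmonic function and the kernels with $|\zeta|\ge3/4$. For $|\zeta|<3/4$, we have $g_\zeta(0)\ge\log(4/3)$, while the integral of $g_\zeta(t)\le\log(2/|t-\zeta|)$ is bounded. □

Let $\mathbb B_\epsilon$ be the real ball of radius $\epsilon$ about $z_*$, and put $\Sigma(z_0)=\sum_{k\ge0}2^{-k}\log\chi_k$.

**PROPOSITION 7.1.** *Assume H.5 and H.6. For small $\epsilon$, the mean value of $\Sigma$ over $\mathbb B_\epsilon$ is bounded independently of $\epsilon$. Moreover, $G(z_0)=\lim_k2^{-k}\log\|z_k\|$ is finite and negative for almost every $z_0\in\mathbb B_\epsilon$.*

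*Proof.* On the complex ball of radius $\epsilon_0$, the functions $G_k(z_0)=2^{-k}\log(C_0\|z_k\|)$ are plurisubharmonic and negative. By (4.2),

$$G_{k+1}\le G_k-2^{-k-1}\log\chi_k .$$

Thus $G_k$ decreases to $G$, and $\Sigma\le2(G_0-G)$ wherever $G$ is finite. By H.6, there is $a\in\mathbb B_\epsilon$ with $G(a)\ge\log(c\epsilon)$. In particular $G$ is not identically $-\infty$, and so it is plurisubharmonic.

Let $5\epsilon<\epsilon_0$ and $\phi=G-\log(5C_0\epsilon)$. Then $\phi\le0$ on the complex ball of radius $5\epsilon$, we have $|\phi(a)|\le\log(5C_0/c)$, and $\Sigma\le2|\phi|$ on $\mathbb B_\epsilon$. For each real unit vector $e$, apply Lemma 7.1 to $\zeta\mapsto\phi(a+4\epsilon\zeta e)$. Integration in polar coordinates about $a$ gives

$$\int_{\mathbb B_\epsilon}|\phi|\le\int_{\|z-a\|\le2\epsilon}|\phi|\le C\epsilon^{n+m}.$$

Both assertions follow. □

**THEOREM 7.1.** *Assume H.1–H.3, H.5, and either H.4 or H.6. Let $1<p\le2$, and let $\epsilon$ be small.*

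*(a) For almost every $z_0\in\mathbb B_\epsilon$, all but finitely many steps of the SQP sequence are accepted, and*

$$\sum_k2^{-k}\log(r_k/\rho)<\infty. \tag{7.1}$$

*If $p<2$, then moreover $\widehat r_k\to\rho$, so that $r_k$ is eventually constant.*

*(b) Outside a subset of $\mathbb B_\epsilon$ of relative measure $O(1/\log(1/\epsilon))$, every step is accepted and, if $p<2$, $r_k\le\max(r_{-1},2\rho)$ for all $k$.*

*Proof.* By Corollary 6.1 and Proposition 7.1, $\Sigma$ is finite almost everywhere. At such points $\log\chi_k=o(2^k)$, so Corollary 5.1(a) applies. Also, (5.1) gives

$$\log(r_k/\rho)\le C+2\sum_{j\le k}\log\chi_j .$$

The series (7.1) is therefore at most $C+4\Sigma$. This proves (a).

By Markov's inequality, $\Sigma\le\delta\log(1/\epsilon)$ outside a set of the stated relative measure. This inequality implies $\chi_k\le\epsilon^{-\delta2^k}$ for all $k$, and Corollary 5.1(b) gives (b). □

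**REMARK 7.1.** Suppose that $q(x)\ne0$ for all real $x\neq0$, as for one constraint with a definite Hessian. Then (4.1b) gives $\|x_{k+1}\|\ge c\|x_k\|^2$, and (4.2) gives $\chi_{k+1}\le C\chi_k$. By Section 5, the conclusions of (a) then hold for *every* nearby start with $x_0\ne x_*$, without analyticity.

**REMARK 7.2.** Nonquadratic penalty terms are classical in multiplier methods (Bertsekas [1, Chapter 5]), and Bonnans [3] obtained unit steps from a Lagrangian merit function with exponent one. In the argument above, $p>1$ makes the constraint curvature harmless, and $p<2$ absorbs the multiplier error.

## 8. Examples

The examples of this section show that divergence can occur from almost every start, and that the base 2 in (7.1) is optimal. We take $p=2$. Subscripts on $u$, $y$ and $\lambda$ now denote components, and a superscript $+$ denotes the next iterate. For $x=(u,y)\in\mathbb R^{2m}$, consider

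$$(EX_m)\qquad\begin{cases}\text{minimize}& y_1^2+\frac12\sum_{i=2}^my_i^2-\frac13u_m^3\\ \text{subject to}&u_i+u_{i-1}y_i=0,\quad i=1,\dots,m,\end{cases}$$

where $u_0$ stands for $y_1$. Hypotheses H.1–H.3 and H.5 hold at $z_*=0$.

Write $l=\frac12z^TKz+l_3(z)$ with $l_3$ cubic. Then $\mathcal N(z)=Q(z)+O(\|z\|^3)$, where $Q=K^{-1}\nabla l_3$ is the monomial map

$$u_i\mapsto u_{i-1}y_i,\qquad y_i\mapsto\lambda_iu_{i-1},\qquad\lambda_i\mapsto\lambda_{i+1}y_{i+1}\ \ (i<m),\qquad\lambda_m\mapsto-u_m^2. \tag{8.1}$$

Let $|z|_{\max}$ and $|z|_{\min}$ be the largest and smallest moduli of the coordinates of $z$, and put $\omega(z)=|z|_{\max}^3/|z|_{\min}^2$.

**LEMMA 8.1.** *There is $\omega_0>0$ such that, for real or complex $z$ with $\omega(z)<\omega_0$, each coordinate of $\mathcal N(z)$ is that of $Q(z)$ times a factor $1+O(\omega(z))$ lying within $\frac12$ of $1$. Moreover, $\omega(\mathcal N(z))\le\frac12\omega(z)$. Along a real sequence starting at such a point,*

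$$\pi=-\lambda^Tu+O(\|y\|^2),\qquad\|h\|\sim\|u\|. \tag{8.2}$$

*Finally, $(EX_m)$ satisfies H.6.*

*Proof.* We have $|z|_{\max}\le\omega(z)$, and each monomial in (8.1) has modulus at least $|z|_{\min}^2$. This gives the first assertion. Hence $|z^+|_{\max}\le\frac32|z|_{\max}^2$ and $|z^+|_{\min}\ge\frac12|z|_{\min}^2$, so that $\omega(z^+)\le14\,\omega(z)^2$. The lower bound, applied to a start with equal coordinates, gives H.6.

By (3.1), $\pi=-\frac12z^TKz+O(\|z\|^3)$. Now (8.2) follows from $\|z\|^3=O(\omega|z|_{\min}^2)$ and $h=u+O(\omega|z|_{\min})$. □

Let $\Omega$ be the set of real $z$ with $\omega(z)<\omega_0$. Let $U_i,Y_i,V_i$ be the logarithms of $|u_i|,|y_i|,|\lambda_i|$. Along a sequence starting in $\Omega$, the signs follow (8.1) exactly. The logarithms follow the corresponding linear recurrence with errors $O(2^{-k}\omega(z_0))$ at iteration $k$. We write $\simeq$ for equality up to such errors.

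**THEOREM 8.1.** *Consider $(EX_1)$, that is, minimize $y^2-u^3/3$ subject to $u+y^2=0$. For almost every $z_0$ near the origin, there are $c,C>0$, depending on $z_0$, such that the SQP sequence satisfies*

$$c\,2^{k/2}\le\log r_k\le C\,2^{k/2}\qquad\text{for all large }k.$$

*Proof.* First let $z_0\in\Omega$. We have $U^+\simeq2Y$, $Y^+\simeq V+Y$ and $V^+\simeq2U$. Thus $D=V-U$ and $P=U+V-2Y$ satisfy $D^+\simeq P-D$ and $P^+\simeq-2D$. Let $\sigma=\sqrt2e^{i\varphi}$ be a root of $\sigma^2+\sigma+2$, and put $\psi=P+\sigma D$. Then $\psi^+\simeq\sigma\psi$, so

$$\sigma^{-k}\psi(k)\to\beta(z_0):=\psi(0)+\sum_{j\ge0}\sigma^{-j-1}\big(\psi(j+1)-\sigma\psi(j)\big)=\psi(0)+O(\omega(z_0)). \tag{8.3}$$

Suppose that $\beta(z_0)\ne0$. The number $2\cos\varphi=-1/\sqrt2$ is not an algebraic integer, so $\varphi/\pi$ is irrational. The conditions $P>0$, $D>0$ describe an open sector in the $\psi$-plane, and an irrational rotation visits every open arc with bounded gaps. Hence $P,D\ge c\,2^{k/2}$ on an infinite set of indices with bounded gaps.

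For $k\ge1$ we have $u>0>\lambda$. At the indices just found, $|\lambda u|/y^2=e^P\to\infty$, so (8.2) gives $\widehat r_k\sim2|\lambda/u|=2e^{D}$. Since $r_k$ is nondecreasing, the lower bound follows. The differences of $U,Y,V$ are linear combinations of $D$ and $P$. Thus $\log\chi_k=O(2^{k/2})$, and (5.1) gives the upper bound.

Next we show that $\beta\neq0$ almost everywhere in $\Omega$. The terms of the series in (8.3) are linear combinations of logarithms of the factors in Lemma 8.1. They are holomorphic on the complex set $\{\omega<\omega_0\}$, where the series converges uniformly. So $\beta$ is real analytic on $\Omega$. The part of $\Omega$ in each orthant is convex in logarithmic coordinates, and hence connected. On each part $\beta\not\equiv0$, because along a ray tending to the origin $\psi(0)$ is constant while $\omega\to0$. The zero set of $\beta$ is therefore null.

It remains to show that almost every sequence enters $\Omega$. By Proposition 7.1, we may assume that $2^{-k}\log\|z_k\|\to G\in(-\infty,0)$. Call a coordinate *deficient* along a subsequence if $\limsup2^{-k}\log|\cdot|<G$ there. Since $\mathcal N=Q+O(\|z\|^3)$, deficiency passes at the next index to each coordinate whose monomial contains the deficient one:

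$$u\ \to\ \lambda\ \to\ y\ \to\ \{u,y\}\ \to\ \{u,y,\lambda\}.$$

All three coordinates cannot be deficient together, so none is ever deficient. Hence $2^{-k}\log\omega(z_k)\to G<0$, and the sequence enters $\Omega$.

Finally, $\det Q'=-4uy^2$, so the analytic function $\det\mathcal N'$ is not identically zero. Preimages of null sets under $\mathcal N$ are thus null. Almost every sequence therefore enters $\Omega$ at a point where $\beta\neq0$, and the first part of the proof applies to its tail. □

**THEOREM 8.2.** *For every $\theta_0\in(1,2)$, there are an integer $m$ and a nonempty open cone such that, for every sufficiently small $z_0$ in the cone, the SQP sequence of $(EX_m)$ satisfies $\log r_k\ge\theta_0^k$ for all large $k$.*

*Proof.* Let $m\ge3$ be odd and $z_0\in\Omega$. With $U_0=V_0=Y_1$, define for $1\le i\le m$

$$S_i=V_i+U_{i-1}+Y_i,\qquad\widetilde S_i=U_i+V_{i-1}+Y_i .$$

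Put also $S_0=S_1$, $S_{m+1}=3U_m$ and $\widetilde S_{m+1}=3V_m$. By (8.1),

$$U_i^+\simeq S_i-V_i,\qquad Y_i^+\simeq S_i-Y_i,\qquad V_i^+\simeq S_{i+1}-U_i. \tag{8.4}$$

Adding these relations gives $\widetilde S_i^+\simeq2S_i$ for $1\le i\le m+1$, and

$$S_i^+\simeq S_{i-1}+S_i+S_{i+1}-\widetilde S_i\quad(1\le i\le m),\qquad S_{m+1}^+\simeq3S_m-\widetilde S_{m+1}.$$

This is the familiar recurrence for nonbacktracking walks on a cubic graph. The vector of differences $\Delta_i=S_{i+1}-S_i$, $1\le i\le m$, satisfies

$$\Delta(k+1)\simeq J\Delta(k)-2\Delta(k-1). \tag{8.5}$$

Here $J$ is symmetric and tridiagonal, with off-diagonal entries $1$ and diagonal $(1,\dots,1,-1)$.

The eigenvalues of $J$ lie in $[-2,3]$. By the Perron–Frobenius theorem applied to $J+I$, the largest eigenvalue $a$ is simple and has a positive eigenvector $b$. Summing the equations $Jb=ab$ shows that $a<3$. The Rayleigh quotient of $(1,\dots,1)$ shows that $a\ge3-4/m$.

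Choose $m$ so large that $a>2\sqrt2$ and $\theta=\frac12(a+\sqrt{a^2-8})>\theta_0$. The characteristic roots of (8.5) solve $\sigma^2-a'\sigma+2=0$, where $a'$ is an eigenvalue of $J$. All of them except the simple root $\theta$ have modulus less than $\theta$. Hence $\theta^{-k}\Delta(k)\to\beta b$ for some real $\beta$.

To determine its sign, put $\psi(k)=b^T\big(\Delta(k+1)-\frac2\theta\Delta(k)\big)$. Then $\psi^+\simeq\theta\psi$, so

$$\left(\theta-\tfrac2\theta\right)\beta\|b\|^2=\Lambda+O(\omega(z_0)).$$

Here $\Lambda$ is the value of $\psi(0)$ computed from (8.4) without errors. It is a linear function of the initial logarithms and is constant along rays. Take $Y_1=1$, $V_1=-2$ and the other coordinates of modulus one. Then $\Delta(0)=0$ and $\Delta(1)=(4,-2,0,\dots,0)$. Since $b_1+b_2=ab_1$, we get $\Lambda=(6-2a)b_1>0$. Thus $\beta>0$ for all small $z_0$ in a narrow cone about any ray with these moduli.

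We choose the signs of the ray as follows, with $\varsigma=1$:

- for odd $i$, $u_i>0>\lambda_i$ and $y_i$ has sign $\varsigma$;
- for even $i$, $u_i$ and $\lambda_i$ have sign $\varsigma$, and $y_i$ has sign $-\varsigma$.

Since $m$ is odd, (8.1) maps this pattern to the same pattern with $-\varsigma$ in place of $\varsigma$. Hence $\lambda_mu_m<0$ at every iteration.

Finally, let $D_i=V_i-U_i$ and $P_i=U_i+V_i-2Y_i$. For $i<m$, let $R_i=U_m+V_m-U_i-V_i$. By (8.4),

$$D_i^+\simeq\Delta_i+D_i,\qquad P_i^+\simeq\Delta_i-P_i,\qquad R_i^+\simeq\sum_{j=i}^{m-1}(\Delta_j+\Delta_{j+1})-R_i .$$

Since $\theta>1$ and $\beta b>0$, each of these quantities, divided by $\theta^k$, has a positive limit. So for large $k$, $|\lambda_mu_m|$ exceeds every other $|\lambda_iu_i|$, every $u_i^2$ and every $y_i^2$ by a factor of at least $e^{c\theta^k}$. By (8.2), $\log\widehat r_k\ge c\theta^k-C$, which exceeds $\theta_0^k$ for large $k$. □

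By Lemma 8.1, Theorem 7.1 applies to $(EX_m)$. Its conclusion (7.1) would therefore be false with any base smaller than 2.

## 9. Concluding Remarks

We have shown that linear independence, second order sufficiency and quadratic convergence do not bound the penalty parameter of (1.1) when the multiplier is updated by the SQP step. Unbounded runs exist for generic constraints, whatever the objective. For analytic problems satisfying H.6, lowering the exponent of the penalty term to any $p\in(1,2)$ restores boundedness from almost every nearby start. This change needs no additional function or derivative evaluations.

The results are local and concern exact Hessians. We have not given a global convergence theory for $p<2$. Nor do we claim that the starting points of Theorem 6.1 form a set of positive measure. The examples of Section 8 have that property, but their structure is special. We do not know whether, for $m<n$, divergence on a set of positive measure can persist under all small perturbations of the data.

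## REFERENCES

[1] D.P. BERTSEKAS, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[2] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J.F. BONNANS, *Asymptotic admissibility of the unit stepsize in exact penalty methods*, SIAM J. Control Optim., 27 (1989), pp. 631–641.

[4] R.M. CHAMBERLAIN, M.J.D. POWELL, C. LEMARÉCHAL, AND H.C. PEDERSEN, *The watchdog technique for forcing convergence in algorithms for constrained optimization*, Math. Programming Study, 16 (1982), pp. 1–17.

[5] J.E. DENNIS, M. EL-ALEM, AND M.C. MACIEL, *A global convergence theory for general trust-region-based algorithms for equality constrained optimization*, SIAM J. Optim., 7 (1997), pp. 177–207.

[6] M. EL HALLABI, *An exact penalty algorithm for nonlinear equality constrained optimization problems*, manuscript.

[7] P.E. GILL, W. MURRAY, M.A. SAUNDERS, AND M.H. WRIGHT, *Some theoretical properties of an augmented Lagrangian merit function*, in Advances in Optimization and Parallel Computing, P.M. Pardalos, ed., North-Holland, Amsterdam, 1992, pp. 101–128.

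[8] J.H. HUBBARD AND P. PAPADOPOL, *Superattractive fixed points in $\mathbb C^n$*, Indiana Univ. Math. J., 43 (1994), pp. 321–365.

[9] J.L. KAPLAN AND J.A. YORKE, *Nonassociative, real algebras and quadratic differential equations*, Nonlinear Anal., 3 (1979), pp. 49–51.

[10] N. MARATOS, *Exact penalty function algorithms for finite dimensional and control optimization problems*, Ph.D. thesis, University of London, 1978.

[11] J.W. MILNOR AND J.D. STASHEFF, *Characteristic Classes*, Princeton University Press, Princeton, NJ, 1974.

[12] M.J.D. POWELL AND Y. YUAN, *A trust region algorithm for equality constrained optimization*, Math. Programming, 49 (1991), pp. 189–211.

[13] T. RANSFORD, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[14] K. SCHITTKOWSKI, *The nonlinear programming method of Wilson, Han, and Powell with an augmented Lagrangian type line search function. Part 1: Convergence analysis*, Numer. Math., 38 (1981), pp. 83–114.

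[15] Y. WU, Y. WANG, AND Y. HU, *On primal superlinear convergence of stabilized sequential quadratic programming*, arXiv:2611.36313, 2026.
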